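# Guarding Secrets under Many Metrics: The Price of Universality for Gaussian Summary Statistic Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

When a shared dataset has $d$ confidential summary statistics, there are many reasonable definitions of a breach, but the data is released only once. We ask how much extra distortion allows one mechanism to be, under every metric in a family, as private as the best mechanism designed for that metric. We study Gaussian data with diagonal covariance, secret means or standard deviations, and worst-case Wasserstein-2 distortion, in the limit of a wide uniform prior. For the family of all monotone metrics that treat the secrets symmetrically, the required factor is $(1+o(1))\sqrt{\ln d}$. An explicit additive mechanism attains it with no increase in risk, and intersection privacy with an unknown common tolerance already forces it. For group secrets privacy with an unknown common tolerance and an unknown partition into groups of equal size, the factor is $(1+o(1))(\ln d)/\sqrt8$ when $d$ is a power of two. For all monotone metrics it is $\Theta(\sqrt d)$.

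## 1 Introduction

Shared data can expose aggregate quantities that its owner regards as trade secrets. Lin et al. [2] measure this risk by the probability that an attacker estimates a secret statistic to a given tolerance. Wang et al. [1] extend the framework to $d$ secrets, where the meaning of a successful attack becomes a modeling choice. The attacker may need one secret (*union privacy*), all secrets (*intersection privacy*), a whole group (*group secrets privacy*), or a small overall error (*$\ell_p$ privacy*).

A data holder may be unable to make this choice before the release. Different competitors need different combinations of secrets, to different accuracies. Wang et al. analyze the same quantization mechanism under all four metrics. However, their comparisons with the optimum treat one metric at a time, with factors that depend on the tolerances and interval lengths. This leaves open how close one mechanism can come to all the optima at once.

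We answer this question for their Gaussian case study. Call a mechanism *universal* for a family of metrics if, under each of them, its risk is at most that of every mechanism with distortion $1$. The *price of universality* is the least distortion that makes this possible.

### 1.1 Main contributions

All results concern the model of §3, with a uniform prior whose range tends to infinity.

**Lower Bound (§4)** Every mechanism that is universal for intersection privacy, over all common tolerances, has distortion at least $(1-o(1))\sqrt{\ln d}$. Hence no mechanism is within a dimension-free factor of optimal for all the metrics of [1].

**Mechanism Design (§5)** Distortion $(1+o(1))\sqrt{\ln d}$ suffices for *all* symmetric monotone metrics. These include union and intersection privacy with any common tolerance, and every $\ell_p$ metric. The guarantee applies even when the optimal risk is exponentially small.

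**Other Families and Quantization (§6, §7)** We find the leading constant for unknown groups of equal size. We determine the price up to absolute constants when symmetry holds only within classes of secrets. We also show that quantization with fixed intervals misses the optimal order for the first three families in Table 1.

## 2 Related Work

**Summary Statistic Privacy** The model comes from [1, 2], which are the closest works. Both study the tradeoff for a fixed metric. Our proofs do not use their lower bounds. Statistic maximal leakage [3] removes the dependence on the prior for a known secret. Here the prior is fixed and the criterion for a breach is unknown.

**Universally Optimal Mechanisms** Under differential privacy, one mechanism for a count query is optimal for all Bayesian users with monotone losses [4], and this fails for several counts [5]. Khouzani and Malacaria [6] construct channels that minimize leakage for a broad class of entropies at once, under symmetric design constraints. Zhang [7] studies a price of universality for local differential privacy, measured in the value of information to unknown receivers. These results do not address a Euclidean distortion budget shared among many secrets.

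**Symmetric Sets in High Dimension** Signed permutations of $(j^{-1/2})_{j\le d}$ form the extremal example in Green's work on transitive sets [8], and our noise uses the same profile. Sparse flat vectors are the classical packings behind Schütt's entropy estimates [9]. Our random attacks are fractional coverings in the sense of [10]. We also use rounding to level sets, as in the study of symmetric norms [11], and factorial moments for tail bounds [12]. The task here is to compare one noise with every competitor on all symmetric monotone sets, including nonconvex ones, with no loss in probability.

*Table 1: Distortion needed for universality. Both columns are proved in this paper.*

| Family of metrics | Quantization [1], any fixed intervals | Best mechanism |
|---|---|---|
| Intersection, common tolerance | $\Omega(\ln d)$ | $(1+o(1))\sqrt{\ln d}$ |
| All symmetric monotone metrics | $\Omega(\ln d)$ | $(1+o(1))\sqrt{\ln d}$ |
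| Equal groups, common tolerance, $d$ a power of two | $\Omega(\sqrt d)$ | $(1+o(1))(\ln d)/\sqrt8$ |
| All monotone metrics | $\Omega(\sqrt d)$ | $\Theta(\sqrt d)$ |

## 3 Problem Formulation

**Notation** For a vector $z$, let $\|z\|$ be its Euclidean norm, $|z|$ its vector of absolute values, and $z^*_1\ge z^*_2\ge\cdots$ these values in sorted order. We write $A\preceq A'$ if the random variable $A$ is stochastically at most $A'$.

**Original Data and Secrets** The data distribution is Gaussian with diagonal covariance. The secret vector $\theta\in\mathbb R^d$ lists $d$ of its means and standard deviations. The other parameters are fixed and public. The prior of $\theta$ is uniform on a cube of valid parameters with side $L$.

**Data Release Mechanism and Threat Model** A randomized mechanism $\mathcal M$, which may depend on $L$, replaces $\theta$ by $\theta'$. The attacker knows the prior and the mechanism, and outputs a possibly randomized guess $\hat g(\theta')$.

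### 3.1 Metrics and Universality

**Privacy Metric** A *(monotone) metric* is a Borel set $K\subseteq[0,\infty)^d$ that is closed under decreasing coordinates. It lists the error vectors with which the attacker wins. The risk is
$$\Pi^L_K(\mathcal M)=\sup_{\hat g}\mathbb P\big(|\hat g(\theta')-\theta|\in K\big),\qquad \Pi_K(\mathcal M)=\limsup_{L\to\infty}\Pi^L_K(\mathcal M).$$
With a common tolerance $\epsilon$, the metrics of [1] are:

- union privacy, $\{z:\min_i z_i\le\epsilon\}$;
- intersection privacy, $\{z:\max_i z_i\le\epsilon\}$;
- $\ell_p$ privacy, $\{z:\|z\|_p\le\epsilon\}$, for $p>0$;
- group secrets privacy, $\{z:\min_{b\in\mathcal B}\max_{i\in b}z_i\le\epsilon\}$, for a partition $\mathcal B$.

A metric is *symmetric* if it is invariant under permutations of the coordinates. The first three examples are symmetric. So is the metric in which the attacker needs most of the secrets.

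**Distortion Metric** The Wasserstein-2 distance between the original and released Gaussians is $\|\theta-\theta'\|$ [13]. The distortion of $\mathcal M$ is its worst-case value over all $L$, inputs and outputs.

**Objective** A mechanism $\mathcal M$ is *universal* for a family $\mathcal K$ if
$$\Pi_K(\mathcal M)\le\Pi_K(\mathcal M')\quad\text{for all }K\in\mathcal K\text{ and all }\mathcal M'\text{ with distortion at most }1.$$
The price $\rho(\mathcal K)$ is the infimum of the distortions of universal mechanisms. Our families are closed under scaling, so the choice of $1$ is only a normalization.

For a random vector $Z$, define
$$Q_K(Z)=\sup_{x\in\mathbb R^d}\mathbb P(|Z-x|\in K),\qquad v(K)=\sup_X\inf_{\|w\|\le1}\mathbb P(|w-X|\in K),$$
where $X$ ranges over random vectors. The *additive mechanism* with noise $Z$ releases the projection of $\theta+Z$ onto the cube.

**Lemma 3.1.** *(a) If $\|Z\|\le\Lambda$, the additive mechanism has distortion at most $\Lambda$ and satisfies $\Pi_K^L\le(1+2\Lambda/L)^dQ_K(Z)$. (b) Under any prior, a mechanism with distortion at most $1$ has risk at least $v(K)$.*

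(Proof in App. A.1.) Thus a bounded noise is universal if $Q_K(Z)\le v(K)$ for all $K\in\mathcal K$. All our upper bounds have this form. For finite $L$ they therefore hold up to the factor $(1+2\Lambda/L)^d$ in risk, uniformly in $K$.

## 4 General Lower Bound on the Price of Universality

Let $\mathcal K^{\rm inter}$ consist of the intersection metrics with a common tolerance $\epsilon>0$. The following bound applies to all mechanisms, additive or not.

**Theorem 4.1 (Lower bound for intersection privacy).** *As $d\to\infty$,*
$$\rho(\mathcal K^{\rm inter})\ge(1-o(1))\sqrt{\ln d}.$$

The proof is in App. A.2.

**Proof Sketch** At a tolerance just below $1/(2\sqrt k)$, a tailored mechanism shifts $k$ random secrets by $k^{-1/2}$. The attacker must locate them all, which has probability at most $(k/d)^k$. We give an attack that pays little for displacements slightly smaller than $k^{-1/2}$. To resist it, a universal mechanism must move about $k$ secrets that far, or spend even more on smaller displacements. Summing $1/k$ over $k$ gives squared distortion $\ln d$.

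## 5 A Universal Mechanism for Symmetric Metrics

The mechanism puts the secrets in random order and moves the $j$-th by roughly $j^{-1/2}$. The largest and smallest moves are enlarged, at negligible total cost. For a small $\delta>0$, set
$$\eta=\delta^{32},\quad \tau=(\eta d)^{-1/2},\quad H=\tau/\delta^4,\quad B=(1+\delta)^4,\quad\lambda=(\ln d)^{1/3},\quad \nu(t)=\frac B{t^2}+\frac\lambda t .$$
Define $c_j>0$ by $\nu(c_j)=j$, and let $\omega_j=\delta^4c_j+H$.

> **Algorithm 1: Universal data release mechanism.**
> 1. Draw a uniform permutation $\pi$ of $[d]$ and independent uniform signs $\xi_1,\dots,\xi_d$.
> 2. For each $j$ independently, set $Z_{\pi(j)}=\xi_j\cdot\mathrm{Unif}[c_j+\tau,\ c_j+\tau+2\omega_j]$.
> 3. Release the projection of $\theta+Z$ onto the cube.

**Theorem 5.1 (Universality for symmetric metrics).** *For every sufficiently small $\delta>0$ and all $d\ge d_0(\delta)$, the noise of Alg. 1 satisfies $\|Z\|\le(1+3\delta)\sqrt{\ln d}$, and $Q_K(Z)\le v(K)$ for every symmetric metric $K$. Consequently, the family $\mathcal K^{\rm sym}$ of all symmetric metrics has*
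$$\rho(\mathcal K^{\rm sym})=(1+o(1))\sqrt{\ln d}.$$

The proof is in App. A.3. To leading order, a data holder who must cover all tolerances for intersection privacy can cover every other symmetric metric at no further cost.

**Proof Sketch** We convert an attack on $Z$ into an attack on any displacement $w$ with $\|w\|\le1$. The new attacker adds noise of its own to $w$, so that the sorted result resembles $(\varphi(c_j))_j$ for a contraction $\varphi$. The bound $\|w\|\le1$ is exactly what makes such a contraction exist. Applying $\varphi$ to the original guess then reproduces the attack.

The attacker must guess $\varphi$, which loses a polylogarithmic factor in probability. We incur this loss only when the original guess cancels unusually many large noise entries, and a moment bound gains more than that factor on this event. On the complementary event, a small random guess does at least as well as the original attack.

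## 6 Alternative Families of Privacy Metrics and Analysis

### 6.1 Group Secrets Privacy with Unknown Groups

Let $\mathcal K^{\rm group}$ consist of the group metrics with any common tolerance and any partition into groups of equal size. The number of groups is arbitrary.

**Theorem 6.1 (Price for group secrets privacy).** *As $d\to\infty$ through powers of two,*
$$\rho(\mathcal K^{\rm group})=(1+o(1))\frac{\ln d}{\sqrt8}.$$

(Proof in App. A.4.) A tailored mechanism can place noise in every group. A universal one needs more large entries, so that an unknown group is unlikely to avoid them. Adding the noise of Alg. 1 covers $\mathcal K^{\rm group}\cup\mathcal K^{\rm sym}$ with the same leading term.

### 6.2 Several Classes of Secrets

Different kinds of secrets, such as means and standard deviations, may have different tolerances. Fix a partition into classes of sizes $d_1,\dots,d_s$. Let $\mathcal K^{\rm class}$ consist of the metrics that are invariant under permutations within each class.

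**Theorem 6.2 (Price for classes of secrets).** *Let $\mathcal H=\sum_{c\le s}\sum_{j\le d_c}1/j$. For every $d$ and every partition,*
$$\tfrac1{16}\sqrt{\mathcal H}\le\rho(\mathcal K^{\rm class})\le16\sqrt{\mathcal H}.$$

(Proof in App. A.5.) One class gives a nonasymptotic version of Thm. 5.1. Singleton classes give the price $\Theta(\sqrt d)$ for all metrics. The lower bound needs only that the risk stays below $1/2$ whenever risk $1/4$ is achievable with distortion $1$. These orders of growth are therefore not caused by very small risks.

## 7 A Case Study: Quantization

The mechanism of [1] divides the range of secret $i$ into intervals of length $s_i$ and releases a uniform point of the interval containing $\theta_i$. Its distortion is $\|s\|$.

**Proposition 7.1.** *Fix any interval lengths $s_1,\dots,s_d$. If quantization is universal for $\mathcal K^{\rm inter}$, then $\|s\|=\Omega(\ln d)$, and $\|s\|=\Omega(\sqrt d)$ when the lengths are equal. If $d$ is even and quantization is universal for $\mathcal K^{\rm group}$, then $\|s\|=\Omega(\sqrt d)$.*

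(Proof in App. A.6.)

## 8 Conclusion and Future Work

We have determined the cost of serving many multi-secret metrics with one Gaussian release under a wide uniform prior. The leading constants are sharp for symmetric metrics and for groups of equal size.

The threshold $d_0(\delta)$ in our proof is very large, so Alg. 1 identifies the limit and is not a tuned practical design. Good constants for moderate $d$ remain open. So does the price under priors that correlate the secrets or vary on the scale of the distortion.

# Appendix

## A Proofs

Whenever $\delta$ appears, it is smaller than a suitable absolute constant, and $d$ is large in terms of $\delta$. Constants in $O(\cdot)$ are absolute unless marked by a subscript.

### A.1 Proof of Lemma 3.1 and Common Tools

*Proof of Lemma 3.1.* Projection increases neither distortion nor risk, so consider the release $y=\theta+Z$. It lies in a cube $C$ of side $L+2\Lambda$. A deterministic attack wins with probability at most
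$$L^{-d}\int_C\mathbb P\big(|Z-(y-\hat g(y))|\in K\big)\,dy\le(1+2\Lambda/L)^dQ_K(Z).$$
Averaging covers randomized attacks. For (b), use the guess $\theta'+X$. ∎

We use five elementary facts.

- **(F1)** If $E$ and $E'$ each have independent nonnegative coordinates and $E_i\preceq E_i'$ for all $i$, then $\mathbb P(E'\in K)\le\mathbb P(E\in K)$.
- **(F2)** Let $Y$ be uniform on an interval of length $2h$. Then $\mathrm{Unif}[0,h]\preceq|Y-y|$ for every $y$. If $y$ is in the interval, then also $|Y-y|\preceq\mathrm{Unif}[0,2h]$.
- **(F3)** Let $K$ be invariant under a group of permutations. Let $\sigma$ be a uniform element of the group combined with uniform signs, independent of $X$. Then $v(K)\ge\inf_{\|w\|\le1}\mathbb P(|\sigma w-X|\in K)$, by using the guess $\sigma^{-1}X$.
- **(F4)** If $Z,Z'$ are independent, then $Q_K(Z+Z')\le Q_K(Z)$.
- **(F5)** We have $w_j^*\le\|w\|/\sqrt j$ and $(y+z)^*_{i+j-1}\le y_i^*+z_j^*$.

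Each lower bound below uses finitely many metrics for a given $d$. Given a universal mechanism, we fix $L$ so large that its risk under each of them is at most twice the stated benchmark. We write $D=\theta-\theta'$.

**Lemma A.1 (Benchmark).** *Consider $\beta$ groups of size $k$, an integer $1\le r\le k$, and a tolerance with $2\epsilon<(\beta r)^{-1/2}$. Some mechanism with distortion at most $1$ has group risk at most $\beta(r/k)^r$.*

*Proof.* Add $(\beta r)^{-1/2}$ to a uniform $r$-subset of each group. In one group the noise has $\binom kr\ge(k/r)^r$ equally likely values. Any two differ by more than $2\epsilon$ in some coordinate, so a guess is accurate for at most one. Apply a union bound and Lemma 3.1. ∎

**Lemma A.2 (Attack on one coordinate).** *For $\epsilon>0$ and $0<p\le1/2$, there is a random variable $X_0$ such that, for all real $w$ and $u=|w|/(2\epsilon)$,*
$$\mathbb P(|w-X_0|\le\epsilon)\ge\begin{cases}1-p&\text{if }u\le\delta,\\ 1/4&\text{if }u\le1-\delta,\\ p\,2^{-u}/5&\text{for all }u.\end{cases}$$

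*Proof.* Put mass $(1-p)/2$ on each of $\pm(1-2\delta)\epsilon$. Put mass $p2^{-|g|}/3$ on $2\epsilon g$ for each $g\in\mathbb Z$. Both of the first two points are accurate when $u\le\delta$, and at least one is when $u\le1-\delta$. The nearest point $2\epsilon g$ is always accurate and has $|g|\le u+1/2$. ∎

### A.2 Proof of Theorem 4.1

Let a universal mechanism have distortion $\Lambda$. We may assume $\Lambda\le A:=\lceil\sqrt{\ln d}\rceil$. For each integer $r\in[1/\delta,d^{1-\delta}]$, put
$$k=\lceil(1+\delta)r\rceil,\qquad 2\epsilon=(1-\delta)/\sqrt k,\qquad p=k/d.$$
By Lemma A.1 with one group, the risk at tolerance $\epsilon$ is at most $2p^k$.

Attack with $\theta'+X$, where the coordinates of $X$ are independent copies of $X_0$. Let
$$\mathcal E_r=\{D_r^*\le2\epsilon(1-\delta),\ \ D_{Ar}^*\le2\epsilon\delta\}.$$
On this event, apply the third bound of Lemma A.2 to the $r$ largest coordinates of $|D|$. Apply the second to the others of rank at most $Ar$, and the first to the rest. The sum of $|D_i|/(2\epsilon)$ over the $r$ largest is at most $\sqrt r\Lambda/(2\epsilon)=O(rA)$. Given $D$, the attack thus wins with probability at least
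$$(p/5)^r\,2^{-O(rA)}\,4^{-Ar}(1-p)^d\ge p^re^{-O(rA)}.$$
Since $p\le2d^{-\delta}$, we obtain $\mathbb P(\mathcal E_r)\le2p^{\delta r}e^{O(rA)}\le\delta$.

Outside $\mathcal E_r$ we have $(D_r^*)^2+\delta A(D^*_{Ar})^2\ge(2\epsilon)^2(1-\delta)^2$, because $\delta^3A\ge1$. Therefore
$$\mathbb E\big[(D_r^*)^2+\delta A(D^*_{Ar})^2\big]\ge(1-O(\delta))/r.$$
Sum over $r$ and use $\sum_rA(D^*_{Ar})^2\le\|D\|^2$. This gives $(1+\delta)\Lambda^2\ge(1-O(\delta))\ln d$. Since $\delta$ is arbitrarily small, the theorem follows. ∎

### A.3 Proof of Theorem 5.1

The definition of $c_j$ gives
$$\max\{\sqrt{B/j},\ \lambda/j\}\le c_j\le\sqrt{B/j}+\lambda/j.$$
Also $jc_j=B/c_j+\lambda$ is increasing in $j$, and $\nu(\tau)\le2\eta d$. In particular,
$$\|Z\|\le(1+2\delta^4)\big(\sqrt{B(1+\ln d)}+2\lambda\big)+(\tau+2H)\sqrt d\le(1+3\delta)\sqrt{\ln d}.$$

The risk bound needs three lemmas. Let $U,U_1,U_2,\dots$ be independent and uniform on $[-1,1]$. Put $n=\lceil(\ln d)^{1/4}\rceil$, so that $n=o(\lambda)$.

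Let $\mu_j=c_j+\tau+\omega_j$. Given $\pi$ and $\xi$, the entry $Z_{\pi(j)}$ has the law of $\xi_j\mu_j+\omega_jU$. Define
$$\chi(y)=\operatorname{sign}(y)\frac{(|y|-H-\tau)_+}{1+\delta^4},\qquad\omega(y)=H+\delta^4|\chi(y)|.$$
Then $\chi$ is $1$-Lipschitz, $\omega$ is $\delta^4$-Lipschitz, $\chi(\pm\mu_j)=\pm c_j$, and $\omega(\pm\mu_j)=\omega_j$. By a *contraction* we mean an odd, nondecreasing, $(1-\delta)$-Lipschitz function on $\mathbb R$.

The first lemma transfers a guess through a contraction, even if the target is slightly misplaced.

**Lemma A.3.** *Let $\varphi$ be a contraction, let $\xi=\pm1$, and suppose $|u-\varphi(\xi c_j)|\le\delta^3\omega_j$. For every real $y$,*
$$\big|u-\varphi(\chi(y))-(1-\delta^2)\omega(y)U\big|\ \preceq\ |\xi\mu_j+\omega_jU-y|.$$

*Proof.* Measure lengths in units of $\omega_j$. The right side has the law of $|s+U|$, where $s=|\xi\mu_j-y|$. The left side has the law of $|s'+hU|$, where
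$$0\le s'\le(1-\delta)s+\delta^3,\qquad |h/(1-\delta^2)-1|\le\delta^4s.$$
If $s\ge4/\delta$, then $s'+h\le s-1$, and the comparison holds surely.

Otherwise $1-2\delta^2\le h\le1-\delta^2/2$. The $p$-quantile of $|s'+hU|$ is $\max\{ph,\ s'+(2p-1)h\}$. Since $h\le1$, it suffices to show
$$s'+(2p-1)h\le\max\{p,\ s+2p-1\}\qquad(0\le p\le1).$$
For $s\ge1/4$, this follows from $s'+(1-h)\le s-\delta/4+\delta^3+2\delta^2\le s$.

For $s<1/4$, piecewise linearity reduces the check to $p=0$, $p=1-s$ and $p=1$. These cases follow respectively from $s'\le h$, from $\delta^3\le(1-2s)(1-h)$, and from $\delta^3\le1-h$. ∎

The second lemma shows that any unit displacement can be padded to resemble a contraction of the profile $(c_j)$.

**Lemma A.4.** *Let $c'_1\ge\dots\ge c'_{d-n}$ be obtained by deleting any $n$ of the $c_j$. There is a list of at most $N=(\ln d)^{O_\delta(1)}$ pairs $(\varphi,b)$, each consisting of a contraction and a vector in $\mathbb R^{d-n}$, with the following property. For every $w\in\mathbb R^{d-n}$ with $\|w\|\le1$, some pair satisfies*
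$$|(w+V)_j^*-\varphi(c_j')|\le\delta^7c_j'+\delta^3H\quad\text{for all }j\tag{1}$$
*with probability at least $1/2$, where $V$ is a uniform signed permutation of $b$.*

*Proof.* **Step 1: rounding.** Round each nonzero magnitude in $w$ down to a power of $1+\eta$, keeping its sign. Erase the entries whose magnitude is then below $\tau$. Split the entries of each remaining magnitude $t$ into packets of size $\lceil\eta^2/t^2\rceil$, and erase the fewer than $\eta^2/t^2$ left over. Call the result $w^\circ$.

Rounding changes $w$ by at most $\eta$ in norm. The number of leftover entries with magnitude at least $t$ is at most $\eta^2t^{-2}\sum_{l\ge0}(1+\eta)^{-2l}\le\eta/t^2$. By (F5),
$$(w-w^\circ)^*_j=O(\sqrt{\eta/j}+\tau).\tag{2}$$
Each packet has squared norm at least $\eta^2$. So there are at most $\eta^{-2}$ packets, each with one of $O_\delta(\ln d)$ magnitudes. Hence $(w^\circ)^*$ has $(\ln d)^{O_\delta(1)}$ possible values. We construct one pair for each value.

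**Step 2: the contraction.** Let $a_1<\dots<a_r$ be the nonzero magnitudes of $w^\circ$, with multiplicities $m_1,\dots,m_r$. They lie in $[\tau,1]$, and $r\le\eta^{-2}$. For $0\le l\le r$, put
$$\psi_l=1+\delta-\sum_{i\le l}\big(m_ia_i^2+\delta\eta^2/2\big),\qquad\kappa_l=\sqrt{B/\psi_l}.$$
Since $\|w^\circ\|\le1$, we have $\psi_l\ge\delta/2$. The $\kappa_l$ increase, and $\kappa_0\ge1/(1-\delta)$.

Let $\varphi(0)=0$ and $\varphi=a_l$ on $I_l=[a_l\kappa_{l-1},a_l\kappa_l]$. Interpolate linearly, keep $\varphi$ constant after $I_r$, and extend it to an odd function. If $r=0$, take $\varphi=0$. The slope just before $I_l$ is $1/\kappa_{l-1}$, so $\varphi$ is a contraction.

Each $I_l$ lies above $\tau$, and $\nu(\tau)\le d$. The number of $c_j$ in $I_l$ is therefore at least
$$\nu(a_l\kappa_{l-1})-\nu(a_l\kappa_l)-1=\frac{\psi_{l-1}-\psi_l}{a_l^2}+\frac{\lambda(\sqrt{\psi_{l-1}}-\sqrt{\psi_l})}{a_l\sqrt B}-1\ge m_l+\Omega_\delta(\lambda)-1.$$
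This is at least $m_l+n$, so $I_l$ contains at least $m_l$ of the $c_j'$.

Let $p_j=\varphi(c_j')$ if $c_j'>\tau$, and $p_j=0$ otherwise. Then $p$ is nonincreasing, has at most $2\eta d$ nonzero entries, and satisfies $|p_j-\varphi(c_j')|\le\tau$. It contains each $a_l$ at least $m_l$ times. Obtain $b$ from $p$ by replacing $m_l$ copies of each $a_l$ with zeros.

**Step 3: collisions.** A given coordinate lies in the support of $V$ with probability at most $3\eta$. By Markov's inequality, with probability at least $1/2$ the entries of $w^\circ$ in that support have squared norm at most $6\eta$. Assume this event.

Move those entries of $w^\circ$ to coordinates where both vectors vanish, and then add $V$. The resulting vector $P$ satisfies $P^*=p$ and $\|w^\circ+V-P\|^2\le12\eta$. By (2) and (F5), the error $g=w+V-P$ satisfies
$$g_j^*=O(\sqrt{\eta/j}+\tau).$$

**Step 4: comparison of ranks.** If $j\le\lambda/2$, then $c_j'\ge c_{j+n}\ge1$. Hence $|(w+V)_j^*-p_j|\le g_1^*=O(\sqrt\eta\,c_j'+\tau)$.

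If $\lambda/2<j\le d/2$, let $q=\lceil\sqrt\eta\,j\rceil$, so that $n\le q\le2\sqrt\eta\,j$. By (F5),
$$p_{j+q}-g_{q+1}^*\le(w+V)_j^*\le p_{j-q}+g_{q+1}^*.$$
We have $c_j'\ge c_{j+2q}\ge(2j)^{-1/2}$, so $g_{q+1}^*=O(\eta^{1/4}c_j'+\tau)$. Since $jc_j$ is increasing,
$$p_{j-q}-p_{j+q}\le c_{j-q}-c_{j+2q}+\tau=O(\sqrt\eta\,c_j'+\tau).$$

If $j>d/2$, then $p_j=0$ and $(w+V)^*_j\le g^*_{\lceil d/4\rceil}=O(\tau)$.

In every case the left side of (1) is $O(\eta^{1/4}c_j'+\tau)=O(\delta^8c_j'+\delta^4H)$. This proves (1) for small $\delta$. ∎

Now fix a symmetric metric $K$ and a guess $x\in\mathbb R^d$. Let $\mathcal W=\{|Z-x|\in K\}$ and $v=v(K)$. We must show $\mathbb P(\mathcal W)\le v$.

**Lemma A.5.** *If the event $\mathcal A$ prescribes $(\pi(j),\xi_j)$ for $n$ indices $j$, then*
$$\mathbb P(\mathcal W\mid\mathcal A)\le2N(1-2\eta)^{-n}v.$$

*Proof.* Let $S$ be the set of prescribed positions. Delete the prescribed indices from $(c_j)$, and draw a uniform pair $(\varphi,b)$ from the list of Lemma A.4. Let $V$ be a uniform signed permutation of $b$ on $[d]\setminus S$. Define
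$$X_i=\begin{cases}\tau U_i,&i\in S,\\ -V_i+\varphi(\chi(x_i))+(1-\delta^2)\omega(x_i)U_i,&i\notin S.\end{cases}$$
Take any $w$ with $\|w\|\le1$ and an independent uniform signed permutation $\sigma$. Fewer than $\eta d$ entries of $|w|$ exceed $\tau$. So with probability at least $(1-2\eta)^n$, all entries of $|\sigma w|$ on $S$ are at most $\tau$. Condition on such a placement on $S$. Off $S$, the vector $\sigma w$ is then $\sigma'w'$, where $w'$ is fixed, $\|w'\|\le1$, and $\sigma'$ is a uniform signed permutation.

With probability at least $1/N$, the drawn pair is suitable for $w'$. Given the pair, $u=\sigma'w'+V$ has the law of $\sigma'(w'+V)$. Thus $u^*$ satisfies (1) with probability at least $1/2$. Given $u^*$, the vector $u$ is a uniform signed permutation of it.

Couple this signed permutation with the remaining positions and signs of Alg. 1 given $\mathcal A$, and condition on it. Both error vectors now have independent coordinates. We have $|(\sigma w)_i-X_i|\preceq|Z_i-x_i|$ for every $i$. Off $S$ this is Lemma A.3, and on $S$ it follows from (F2) and $H\ge2\tau$. By (F1),
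$$\mathbb P(|\sigma w-X|\in K)\ge\frac{(1-2\eta)^n}{2N}\,\mathbb P(\mathcal W\mid\mathcal A).$$
The law of $X$ does not depend on $w$, so (F3) completes the proof. ∎

It remains to remove the loss in Lemma A.5. Call an index $j$ *$t$-exposed* if $c_j-\xi_jx_{\pi(j)}>t$. In that case the error at position $\pi(j)$ surely exceeds $t+\tau$.

Let $\mathcal T$ be the set of powers of $1+\delta$ in $[\tau,1]$. For $t\in\mathcal T$, let $\mathcal F_t$ be the event that fewer than $(1+\delta)^2/t^2$ indices are $t$-exposed. Let $\mathcal F=\bigcup_t\mathcal F_t$. These events depend only on $\pi$ and $\xi$.

**The contribution of $\mathcal F$.** Fix $t\in\mathcal T$, and put $k=\nu(t)\ge\lambda$ and $k'=\lceil2k\rceil\le d$. For a real $y$ and a uniform sign $\xi$,
$$\sum_{j\le k'}\mathbb P(c_j-\xi y>t)=\tfrac12\#\{j\le k':c_j>t-|y|\}+\tfrac12\#\{j\le k':c_j>t+|y|\}\ge k-1.$$
Indeed, either the first count equals $k'$, or $|y|<t$ and the two counts are at least $\nu(t\mp|y|)-1$. In the second case use the convexity of $\nu$. It follows that
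$$\sum_{j\le k'}\mathbb P(c_j-\xi y\le t)\le k+2.\tag{3}$$

Let $Y$ count the indices $j\le k'$ that are not $t$-exposed, and write $(Y)_n=Y(Y-1)\cdots(Y-n+1)$. Any $n$ distinct indices occupy a uniform tuple of distinct positions and have independent signs. Applying (3) at each of these positions gives $\mathbb E(Y)_n\le(k+2)^n$.

The variable $(Y)_n$ is a sum of indicators of events of the kind in Lemma A.5. Hence
$$\mathbb E\big[(Y)_n\mathbf 1_{\mathcal W}\big]\le2N(1-2\eta)^{-n}v\,(k+2)^n.$$
On $\mathcal F_t$, fewer than $k/(1+\delta)^2$ indices are exposed. Since $n=o(k)$, this gives $Y-n\ge(1+\delta)(k+2)$, and so $(Y)_n\ge(1+\delta)^n(k+2)^n$. Summing over $t$, we obtain
$$\mathbb P(\mathcal W\cap\mathcal F)\le2N|\mathcal T|\big((1+\delta)(1-2\eta)\big)^{-n}v\le v/3.\tag{4}$$
The last step holds because $N|\mathcal T|=(\ln d)^{O_\delta(1)}$ and $n/\ln\ln d\to\infty$. Taking $K=[0,\infty)^d$ in (4) also gives $\mathbb P(\mathcal F)\le1/3$.

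**The contribution of $\mathcal F^c$.** Let $m=\lfloor\eta d\rfloor$. For $h>0$, let $E^h$ be the random vector whose first $m$ coordinates are $j^{-1/2}+\tau$, $j\le m$, and whose other coordinates are independent and uniform on $[0,h]$. Put $\gamma=\mathbb P(E^{4\tau}\in K)$.

Fix $(\pi,\xi)$ outside $\mathcal F$. For each $j\le m$, at least $j$ indices are $j^{-1/2}$-exposed, as one sees by rounding $j^{-1/2}$ up to an element of $\mathcal T$. So there are distinct positions $i_1,\dots,i_m$ whose errors surely exceed $1+\tau,\dots,m^{-1/2}+\tau$, respectively. The other errors are independent and dominate $\mathrm{Unif}[0,4\tau]$ by (F2). Symmetry and (F1) give
$$\mathbb P(\mathcal W\mid\pi,\xi)\le\gamma.\tag{5}$$

Next consider a guess uniform on $[-\tau,\tau]^d$. If $\|w\|\le1$, then $w_j^*\le j^{-1/2}$, which is below $\tau$ for $j>m$. By (F2), this guess shows $v\ge\mathbb P(E^{2\tau}\in K)$.

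The coordinatewise minimum of two independent copies of $E^{4\tau}$ stochastically dominates $E^{2\tau}$ in every coordinate. It belongs to $K$ whenever either copy does. Therefore $v\ge1-(1-\gamma)^2$, that is, $1-\gamma\ge\sqrt{1-v}$.

**Combining the two parts.** If $v\le3/4$, then $\gamma\le v/(1+\sqrt{1-v})\le2v/3$. Now (4) and (5) give $\mathbb P(\mathcal W)\le v$. If $v>3/4$, then
$$1-\mathbb P(\mathcal W)\ge\mathbb P(\mathcal F^c)(1-\gamma)\ge\tfrac23\sqrt{1-v}\ge1-v.$$
Thus $Q_K(Z)\le v(K)$. The formula for $\rho(\mathcal K^{\rm sym})$ follows from Lemma 3.1 and Thm. 4.1. ∎

### A.4 Proof of Theorem 6.1

**Lower bound.** Fix a power of two $\beta\ge1/\delta$, and let $k=d/\beta$. For each integer $j\in[d^\delta,d^{1-\delta}]$, put
$$r=\left\lceil\frac{(1+3\delta)j}{\beta\ln(d/j)}\right\rceil,\qquad\epsilon_j=\frac{1-\delta}{2\sqrt{\beta r}}.$$
Then $\beta r\le j$. By Lemma A.1, for every partition into $\beta$ equal groups, a universal mechanism has risk at most $2\beta(j/d)^r\le2\beta e^{-(1+3\delta)j/\beta}$ at tolerance $\epsilon_j$.

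Use the guess $\theta'$ and average over a uniform partition. If $D_j^*\le\epsilon_j$, fewer than $j$ coordinates are guessed incorrectly. The first group avoids them with probability at least
$$\big(1-k/(d-j)\big)^j\ge e^{-(1+2\delta)j/\beta}.$$
Hence $\mathbb P(D_j^*\le\epsilon_j)\le2\beta e^{-\delta j/\beta}=o(1)$, uniformly in $j$. It follows that
$$\mathbb E\|D\|^2\ge(1-O(\delta))\sum_{d^\delta\le j\le d^{1-\delta}}\frac{\ln(d/j)}{4j}\ge(1-O(\delta))\frac{\ln^2d}{8}.$$

**The noise.** Let $A$ be a large constant depending on $\delta$. On $[\sqrt{A/d},1]$, define
$$F(t)=(1+5\delta)\frac{\ln(dt^2)}{4dt^2}.$$
This function is decreasing and convex. Extend it along its tangents, to the left until $t=0$ and to the right until it vanishes, and set it to zero afterwards. Then $F(0)<1$ and $F(2)=0$.

Let $Y$ have independent symmetric coordinates with $\mathbb P(|Y_i|>t)=F(t)$. By convexity, the law of $Y_i$ is an atom at zero plus a density that is nonincreasing in $|t|$. So every interval of length $2\epsilon$ has mass at most $1-F(\epsilon)$. Moreover,
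$$R:=\mathbb E\|Y\|^2=2d\int_0^\infty tF(t)\,dt=(1+5\delta)\frac{\ln^2d}8+O_\delta(\ln d).$$
Let $Z'$ be $Y$ conditioned on $\mathcal E=\{\|Y\|^2\le(1+\delta)R\}$. Let $Z''$ be independent and uniform on $[-h,h]^d$, where $h=2e^{A+1}/\sqrt d$. Then $\|Z'+Z''\|\le(1+O(\delta))(\ln d)/\sqrt8$. By (F4), it suffices to show for each group metric that $Z'$ or $Z''$ has $Q_K\le v(K)$.

Consider $\beta$ groups of size $k$ and a tolerance $\epsilon$. Put $y=d\epsilon^2$ and $r=1/(\beta\epsilon^2)=k/y$. If $r\le1$, every $w$ in the unit ball has a group of norm at most $\epsilon$. Then $v(K)=1$, so assume $r>1$.

Suppose that a guess with independent coordinates is accurate on each $w_i$ with probability at least $e^{-a-a'w_i^2}$, where $a,a'>0$. Since $s\mapsto\ln(1-e^{-s})$ is increasing and concave, Jensen's inequality over the groups gives
$$v(K)\ge1-(1-v_0)^\beta\qquad\text{whenever }0\le v_0\le e^{-ka-a'/\beta}.\tag{6}$$

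**The case $y<A$.** A guess drawn from $\mathcal N(0,1/d)$ is accurate on $w_i$ with probability at least $\sqrt{2y/\pi}\,e^{-A-dw_i^2}$. So (6) holds with $v_0=(\sqrt{2y/\pi}\,e^{-A-1})^k$. Against $Z''$, the groups are guessed independently, each with probability at most $(\epsilon/h)^k\le v_0$. Hence $Q_K(Z'')\le v(K)$.

**The case $y\ge A$.** Use Lemma A.2 with $p=1/y$. Its three bounds imply
$$\mathbb P(|w_i-X_0|\le\epsilon)\ge\exp\Big(-\frac2y-(1+3\delta)\frac{w_i^2}{4\epsilon^2}\ln y\Big).$$
For $\delta<u\le1-\delta$, this uses $\delta^2\ln A\ge\ln4$. For $u>1-\delta$, it uses $(1+3\delta)u^2\ge1+\delta u^2/2$ and the choice of $A$. Thus (6) holds with $v_0=y^{-(1+4\delta)r/4}$.

Fix a guess against $Y$, and let $\mathcal W$ be the event that it wins. Since $\sqrt{A/d}\le\epsilon<1$, each group is guessed with probability at most
$$e^{-kF(\epsilon)}=v_0\,y^{-\delta r/4}\le\delta v_0/4.$$
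The groups are independent, so $\mathbb E[\|Y\|^2\mid\mathcal W^c]\le R/(1-\delta/4)$. Markov's inequality gives $\mathbb P(\mathcal E\mid\mathcal W^c)\ge\delta/4$. Therefore
$$\frac{\mathbb P(\mathcal W\mid\mathcal E)}{\mathbb P(\mathcal W^c\mid\mathcal E)}\le\frac4\delta\cdot\frac{\mathbb P(\mathcal W)}{\mathbb P(\mathcal W^c)}\le\frac4\delta\big((1-\delta v_0/4)^{-\beta}-1\big)\le(1-v_0)^{-\beta}-1.$$
The last step uses the convexity of $s\mapsto(1-s)^{-\beta}-1$, which vanishes at zero. Hence $Q_K(Z')\le1-(1-v_0)^\beta\le v(K)$. Since $\delta$ is arbitrarily small, the two bounds match. ∎

### A.5 Proof of Theorem 6.2

**Lower bound.** Fix a class $c$ and an odd number $r=2j-1\le d_c$. Let the attacker win if fewer than $j$ errors in this class exceed $\epsilon=1/(8\sqrt r)$.

As a benchmark, add independent noise uniform on $[-r^{-1/2},r^{-1/2}]$ to $r$ secrets of the class. Each is guessed with probability at most $1/8$, and the attacker needs $j$ of them. By Markov's inequality the risk is at most $1/4$.

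Apply the guess $\theta'$ to a universal mechanism. With probability at least $1/2$, the $j$-th largest $|D_i|$ in the class must exceed $\epsilon$. Hence
$$\mathbb E\|D\|^2\ge\sum_c\ \sum_{r\le d_c,\ r\text{ odd}}\frac1{128r}\ge\frac{\mathcal H}{256}.$$

**Upper bound.** Assign to the $j$-th coordinate of each class the smallest integer power of $2$ that is at least $j^{-1/2}$. The resulting vector $a$ has $\|a\|\le2\sqrt{\mathcal H}$. Let $\sigma$ be a uniform signed permutation preserving each class, and let $b=\sigma a$. We call $b_i$ the *label* of coordinate $i$. Given the labels, draw the $Z_i$ independently and uniformly from the intervals $b_i\cdot[6,8]$. Then $\|Z\|\le16\sqrt{\mathcal H}$.

Given a guess $x$, let $\hat b_i$ be a possible label whose interval is nearest to $x_i$. Draw the $X_i$ independently and uniformly between $0$ and $\hat b_i$. By (F3), it suffices to compare $|\sigma w-X|$ with $|Z-x|$ for $w$ in the unit ball. We may take $w$ nonnegative and sorted within each class, so that $(\sigma w)_i$ lies between $0$ and $b_i$. Condition on $\sigma$.

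If $\hat b_i=b_i$, then (F2) gives $|(\sigma w)_i-X_i|\preceq\mathrm{Unif}[0,|b_i|]\preceq|Z_i-x_i|$.

Otherwise, let $\ell=\max\{|b_i|,|\hat b_i|\}$ if the labels have the same sign, and $\ell=|b_i|+|\hat b_i|$ if they do not. Distinct magnitudes differ by a factor of at least $2$, so the two intervals are at distance at least $2\ell$. The choice of $\hat b_i$ then gives $|Z_i-x_i|\ge\ell\ge|(\sigma w)_i-X_i|$.

Now (F1) gives $Q_K(Z)\le v(K)$ for every $K\in\mathcal K^{\rm class}$. ∎

### A.6 Proof of Proposition 7.1

Let the attacker guess the midpoints of the released intervals. As $L\to\infty$, the coordinates are accurate independently, with probabilities $\min\{1,2\epsilon/s_i\}$.

For intersection privacy, take $\epsilon=1/(4\sqrt k)$ with $1\le k\le d$. Universality and Lemma A.1 give
$$\sum_i\ln_+(2s_i\sqrt k)\ge k\ln(d/k),\tag{7}$$
where $\ln_+z=\max\{\ln z,0\}$. Since $\ln_+z\le z\mathbf 1_{z>1}$,
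$$\sum_{k\ge1}\frac{\ln_+(2s_i\sqrt k)}{k^2}\le2s_i\sum_{k>1/(4s_i^2)}k^{-3/2}=O(s_i^2).$$
Divide (7) by $k^2$ and sum over $k$. This gives $\|s\|^2=\Omega(\ln^2d)$. For $d\ge2$, the case $k=1$ shows that some $s_i>1/2$, which proves the claim for equal lengths.

For group privacy, take $\epsilon=1/3$ and two groups, one of which consists of the $d/2$ secrets with the shortest intervals. Lemma A.1 with $r=1$ gives the benchmark $4/d$, which is below $1$ for $d>4$. So some interval in that group is longer than $2/3$. The same then holds for all $d/2$ intervals in the other group, and $\|s\|=\Omega(\sqrt d)$. ∎
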